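# A Tight Bound on the Connection Factor of Lagrangian Multiplier Preserving Algorithms for the Facility Location Problem with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Du, Lu and Xu (Algorithmica 63:191–200, 2012) close their paper on the metric facility location problem with submodular penalties with an inequality that falls short of the Lagrangian multiplier preserving (LMP) property, that is, of factor 1 on the opening cost. We determine how small the factor on the connection cost of an LMP algorithm can be. Fix $0<\varepsilon\le 1$. In the value oracle model, connection factor $2-\varepsilon$ requires more than $2^{\sqrt n}$ queries for infinitely many numbers $n$ of clients, even if a factor $n^{\varepsilon/13}$ is allowed on the penalty. Conversely, a randomized polynomial-time LMP algorithm has, in expectation, connection factor $2+\varepsilon$ and a penalty factor depending only on $\varepsilon$. For constant penalty factors the threshold is therefore exactly 2, whereas factor $1+2/e$ is attainable without penalties.

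**Keywords** Facility location problem · Submodular function · Lagrangian multiplier preserving algorithm · Lower bound

## 1 Introduction

In the *metric uncapacitated facility location problem* (UFLP), one opens facilities and connects every client to one of them, at minimum total opening and connection cost. Many algorithms for the UFLP approximate these two costs within different factors. An algorithm is *Lagrangian multiplier preserving* (LMP) if its factor on the opening cost is 1. This property underlies many algorithms for $k$-median, and with cost scaling and greedy augmentation it yields the best ratio for the UFLP itself.

The primal-dual algorithm of Jain and Vazirani [12] is LMP with connection factor 3. Jain et al. [11] obtained factor 2 by dual fitting and proved hardness below $1+2/e$. Cohen-Addad et al. [6] were the first to go below 2. Building on the rounding of Byrka et al. [1] and on an analysis of OpenAI [15], Hajiaghayi et al. [9] reached $1+2/e$. From this they derived the approximation ratio $1.463\ldots$, which matches the hardness bound of Guha and Khuller [8].

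When each client may be rejected at an individual penalty, the primal-dual algorithm remains LMP, as shown by Charikar et al. [4]. In the *facility location problem with submodular penalties* (FLPSP) of Hayrapetyan et al. [10], the penalty is instead a monotone submodular function of the rejected set. Du, Lu and Xu [7] gave a primal-dual 3-approximation for it. Li et al. later gave a combinatorial 2.375-approximation [13] and an LP-rounding 2-approximation [14].

Write $F_X$, $C_X$ and $P_X$ for the opening, connection and penalty costs of a solution $X$. An algorithm has *guarantee* $(\gamma_f,\gamma_c,\gamma_p)$ if its expected cost is at most

$$\gamma_fF_X+\gamma_cC_X+\gamma_pP_X$$

for every feasible solution $X$. It is LMP if $\gamma_f=1$. Du, Lu and Xu observe that their solution and their feasible dual $\alpha$ satisfy

$$2F_{SOL}+C_{SOL}+P_{SOL}\le 3\sum_j\alpha_j .$$

Run with halved opening costs, their algorithm thus has guarantee $(3/2,3,3)$. The LMP property would need the coefficient 3 in place of 2. They also suggest dual fitting as a route to further progress.

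We ask how far this inequality can be improved, and prove two matching results.

- For every fixed $\varepsilon\in(0,1]$, no algorithm with polynomially many value queries has guarantee $(1,2-\varepsilon,n^{\varepsilon/13})$ (Theorem 2.1). This needs no complexity assumption.
- For every fixed $\varepsilon\in(0,1]$, a randomized polynomial-time algorithm has guarantee $(1,2+\varepsilon,2^{O(\varepsilon^{-6})})$ (Theorem 4.1).

So the connection factor of [11] carries over to the FLPSP up to $\varepsilon$, at the price of a large constant on the penalty, and none of its later improvements does. To our knowledge, the only previous lower bound on this factor was the $1+2/e$ inherited from the UFLP, and no LMP algorithm with constant factors had been published for the FLPSP.

Our lower bound hides a solution with functions of the type used by Svitkina and Fleischer [16], one for each level of a forest. Our algorithm uses threshold rejection [10, 14], the iterative rounding of [1] with the stopping rule of [9], and bundles that back each other up as in [3, 5]. Treating the tail of a bundle separately also appears in [2]. The new ingredients are the forest instance, bundles that take only a distance-dependent share of each facility, and a sharper analysis of the rounding of [1] that pays for this share.

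Section 2 proves the lower bound. Sections 3 and 4 describe and analyze the algorithm, and Sect. 5 discusses what remains open.

## 2 The Lower Bound

An instance consists of facilities $F$ with opening costs $f_i\ge0$, a set $D$ of $n$ clients, a metric $c$ on their locations, and a monotone submodular function $h$ on $D$ with $h(\emptyset)=0$. As in [7], $h$ is given by a value oracle. A solution opens some facilities, rejects a set $S\subseteq D$ at cost $h(S)$, and connects every other client to an open facility. The linear relaxation is

$$
\begin{aligned}
\min\ &\sum_i f_iy_i+\sum_{i,j}c(i,j)x_{ij}+\sum_S h(S)z_S\\
\text{s.t. }&\sum_i x_{ij}+\sum_{S\ni j}z_S\ge1\quad\forall j,\qquad 0\le x_{ij}\le y_i\quad\forall i,j,\qquad z\ge0 .
\end{aligned}\tag{2.1}
$$

**Construction 2.1** Let $L\ge1$, $w\ge2$ and $M\ge1$ be integers, and put $T=wM$. Take $T$ complete $w$-ary trees of depth $L$. Every node at a level $l\in\{1,\dots,L\}$ is a *site*, so level $l$ has $Tw^l$ sites in all. Each site holds one facility, one *ordinary* client and one *optional* client. Hence the number of sites is $n/2$, and $n\le4Tw^L$.

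For every leaf there is one more facility, its *hub*, at a new location. A hub is at distance 1 from the $L$ sites on the path from its leaf towards the root. All other pairs of distinct locations are at distance 2. Every facility has opening cost 2.

For $S\subseteq D$, let $S_0$ be its set of ordinary clients and $S_l$ its set of optional clients at level $l$. Choose one leaf in each tree, uniformly and independently. Let $R$ be the set of optional clients on the $T$ chosen paths. Define

$$
\begin{aligned}
h_0(S)&=2|S_0|+\sum_{l=1}^L\min\{|S_l|,\ Tw^{l-1}\},\\
h_R(S)&=2|S_0|+\sum_{l=1}^L\min\big\{|S_l\setminus R|+\min\{|S_l\cap R|,12M\},\ Tw^{l-1}\big\}.
\end{aligned}
$$

Both are sums of matroid rank functions, so they are monotone and submodular.

First, we show that under $h_0$ it is optimal to open the facility of every site, while under $h_R$ one can save.

**Lemma 2.1** *Under $h_0$, every solution costs at least $n$. Under $h_R$, some solution $X$ has*

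$$F_X=n-2LT+2T,\qquad C_X=LT,\qquad P_X\le12ML .$$

*Proof* Consider a solution under $h_0$ that opens $k$ hubs and rejects $S$. Charge to each site the opening cost paid there, the connection costs of its two clients, and the penalty 2 if its ordinary client is rejected. Every charge is at least 1. It is at least 2 unless the optional client is rejected and an open hub is at distance 1. At most $\min\{|S_l|,k\}$ sites of level $l$ are of this kind. Hence the cost is at least

$$n+2k-\sum_{l=1}^L\big(\min\{|S_l|,k\}-\min\{|S_l|,Tw^{l-1}\}\big).$$

The $l$-th summand is nonpositive if $|S_l|\le Tw^{l-1}$, and otherwise it is at most $\min\{k,Tw^l\}-Tw^{l-1}$. In both cases it is at most $\min\{k,Tw^l\}-\min\{k,Tw^{l-1}\}$. These bounds telescope to at most $k$, which proves the first claim.

For the second claim, open the $T$ chosen hubs and the facilities of all sites off the chosen paths. Connect the $LT$ ordinary clients on these paths to the hubs, and reject $R$. □

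Secondly, we show that a query almost never reveals $R$.

**Lemma 2.2** *For every fixed $S\subseteq D$, we have $\Pr[h_R(S)\ne h_0(S)]\le L\,2^{-12M}$.*

*Proof* If the $l$-th terms differ, then $|S_l\cap R|>12M$ and $|S_l\setminus R|<Tw^{l-1}$. The second condition forces $|S_l|\le2Tw^{l-1}$. For such a set, $|S_l\cap R|$ is a sum of independent indicators, one per tree, with mean $\mu=|S_l|/w^l\le2M$. By the Chernoff bound, it reaches $12M$ with probability at most $(e\mu/(12M))^{12M}\le2^{-12M}$. Now sum over $l$. □

**Theorem 2.1** *Fix $0<\varepsilon\le1$. The following hold for randomized algorithms in the value oracle model, even with uniform opening costs and distances in $\{0,1,2\}$.*

1. *For infinitely many $n$, guarantee $(1,2-\varepsilon,n^{\varepsilon/13})$ requires more than $2^{\sqrt n}$ queries in the worst case.*
2. *For every constant $\gamma_p$ there is $\xi>0$ such that, for infinitely many $n$, guarantee $(1+\xi,2-\varepsilon,\gamma_p)$ requires $2^{\Omega(n)}$ queries in the worst case.*

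*Proof* Let $L=\lceil4/\varepsilon\rceil$ and $\xi=1/(8w^L)$, and suppose that $\gamma_p\le w/(12L)$. The solution $X$ of Lemma 2.1 has $\xi F_X\le\xi n\le T/2$ and $\gamma_pP_X\le T$. Therefore

$$(1+\xi)F_X+(2-\varepsilon)C_X+\gamma_pP_X\le n-\varepsilon LT+\tfrac72T\le n-\tfrac12T. \tag{2.2}$$

Take an algorithm with this guarantee that makes at most $Q$ queries. Fix its random bits and run it on $h_0$. Its queries and its rejected set are at most $Q+1$ sets, none depending on $R$. By Lemma 2.2, the two functions agree on all of them with probability at least $1-(Q+1)L2^{-12M}$. In that event the run on $h_R$ returns the same solution at the same cost, which is at least $n$. Averaging over the random bits and comparing with (2.2) gives $(Q+1)L2^{-12M}n\ge T/2$. Thus

$$Q+1\ge\frac{2^{12M}}{8Lw^L}.$$

For part 2, fix $w$ and let $M$ grow, so that $n=\Theta(M)$.

For part 1, put $M=w^{L+1}$ and let $w$ grow. Then $n\le4M^2$, and $Q+1\ge2^{11M}\ge2^{5\sqrt n}$ for large $w$. Since $2L+2\le12/\varepsilon$, we have $w\ge(n/4)^{\varepsilon/12}$. Hence $w/(12L)\ge n^{\varepsilon/13}$ for large $w$. □

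The same instances rule out a connection factor below 2 for any analysis against (2.1), such as dual fitting, with $\gamma_f=1$ and constant $\gamma_p$. This holds whatever the running time. Under $h_0$, open every hub to extent $w^{-L}$ and every site facility of level $l$ to extent $1-w^{-l}$. Reject the set of all optional clients of level $l$ to extent $w^{-l}$. This fractional solution has costs $n-2LT+2T$, $LT$ and $LM$, so it satisfies (2.2). Every integral solution costs at least $n$.

## 3 The Rounding Algorithm

Fix $\varepsilon$ such that $1/\varepsilon\ge100$ is an integer. Let $(x,y,z)$ be feasible for (2.1). We may assume that $y_i\le1$ and $\sum_ix_{ij}\le1$. Put

$$r_j=1-\sum_ix_{ij},\qquad C_j=\sum_ic(i,j)x_{ij}.$$

Let $N(j,\rho)$ be the set of facilities within distance $\rho$ of $j$. We write $a(A)=\sum_{i\in A}a_i$ for a vector $a$, and $c(j,Y)$ for the distance from $j$ to a set $Y$, with $c(j,\emptyset)=\infty$.

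We use the following form of the rounding of Byrka et al. [1].

**Algorithm 3.1** ($\mathrm{Round}(a)$, for $a\in[0,1]^F$)

While $a(F)\ge1$, repeat Steps 1 and 2.

*Step 1.* For each $i$ with $a_i>0$, list the support of $a$ by nondecreasing distance from $i$, with $i$ first. Choose $q_{ki}\in[0,1]$ greedily along this list so that $\sum_ka_kq_{ki}=1$. In particular, $q_{ii}=1$.

*Step 2.* Open one facility $k$, chosen with probability $a_k/a(F)$. Then delete each $i$, by setting $a_i:=0$, independently with probability $q_{ki}$.

When $a(F)<1$, open at most one more facility, choosing $i$ with probability $a_i$, and stop.

The difficulty comes from clients that have almost one unit of opening very close by and little else for a long distance. We cannot afford to round that unit up, so it must sometimes stay closed. The next algorithm confines all such closures to one rare event, in which more clients are rejected and extra facilities are opened as backups.

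Draw $\ell$ uniformly from $\{1,\dots,\varepsilon^{-6}\}$ and put

$$\lambda=2^{-\ell}\varepsilon^6/16,\qquad \sigma=2\lambda/\varepsilon^2,\qquad \zeta=8\lambda/\varepsilon^5 .$$

Let $\kappa$ be the smallest possible value of $\lambda$. Then $\kappa\le\lambda\le\sigma\le\zeta\le\varepsilon/4$.

Only clients in $D'=\{j:r_j\le\kappa\}$ will be served. If $D'$ is empty, we reject everyone. For $j\in D'$, define

$$B_j=\min\{\rho\ge0: y(N(j,\rho))\ge1+\varepsilon\}.$$

Note that $|B_j-B_{j'}|\le c(j,j')$. If $y(F)<1+\varepsilon$, we first add an auxiliary facility with $y_i=1$ and $f_i=0$. It is placed at a common distance from all other points, greater than $1/\kappa$ times their diameter. We shall see that no client uses it.

**Algorithm 3.2** (The LMP algorithm)

**Phase 1: Constructing bundles.**

*Step 1.* Call $j\in D'$ *isolated* if $C_j<\lambda B_j$. Scan the isolated clients by nondecreasing $C_j$, and make $j$ a *center* unless $c(j,p)\le\varepsilon B_p$ for an earlier center $p$. The *core* of a center $p$ is $K_p=N(p,\varepsilon^2B_p)$. A client $j\in D'$ is *inner* if $c(j,p)\le\varepsilon B_p$ for some center $p$, and *outer* otherwise.

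*Step 2.* For a center $p$ and a facility $i$ at distance $\rho=c(p,i)$, let

$$t_p(i)=\begin{cases}\dfrac{(\rho-\varepsilon B_p)^+}{(1-2\varepsilon)B_p-\rho},&\rho<(1-\varepsilon)B_p/2,\\[2mm] 1,&\text{otherwise.}\end{cases}$$

List the facilities by nondecreasing distance from $p$. Starting at 0, assign them consecutive intervals of lengths $(1-t_p(i))y_i$, and discard everything beyond 1. These intervals form the *bundle* of $p$. Any uncovered part of $[0,1]$ is called *empty*. Let $g_i$ be the length that $i$ receives in the bundles, and put $u_i=y_i-g_i$.

*Step 3.* Properly two-color a minimum spanning tree of the centers. If there are at least two centers, each of them then has a nearest other center of the opposite color.

**Phase 2: Rejecting clients and opening facilities.**

*Step 4.* Draw $\theta\in[0,1]$ and a color $\chi$, uniformly and independently. Reject the clients with $r_j>\kappa\theta$. For each center $p$, set $\omega_p=1-\theta/2$ if $\theta\le2\sigma$ and $p$ has color $\chi$. Otherwise draw $\omega_p$ uniformly from $[0,1-\sigma]$. Open the facility, if any, whose interval in the bundle of $p$ contains $\omega_p$.

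*Step 5.* Run $\mathrm{Round}((1-\zeta)u)$.

*Step 6.* If $\theta\le2\sigma$, also run $\mathrm{Round}$ on the vector $(\min\{1,u_i/\varepsilon^2\})_i$, and open every $i$ independently with probability $\min\{1,u_i/\varepsilon^3\}$.

Finally, connect every client that was not rejected to its nearest open facility.

Steps 5 and 6 use fresh randomness. Step 4 ensures that

$$\omega_p\text{ is uniform on }[0,1],\quad\text{and}\quad \omega_p\le1-r_j\text{ whenever }j\text{ is served}. \tag{3.1}$$

The second statement holds because a served client has $r_j\le\kappa\theta\le\min\{\theta/2,\sigma\}$.

## 4 Analysis

First, we analyze Algorithm 3.1. The argument of [1] charges a client $2d_i$ for a facility at distance $d_i$. Part (c) below lowers this price when the client already has a backup at distance $b$.

**Lemma 4.1** *Let $Y$ be the output of $\mathrm{Round}(a)$, and let $j$ be a client.*

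(a) *$\Pr[i\in Y]=a_i$ for all $i$.*

(b) *If $a(N(j,\rho))\ge1$, then $c(j,Y)\le3\rho$ always.*

(c) *Let $b,d_0\ge0$, and let $0\le v\le a$ with $v(F)\le1$. Whenever $v_i>0$, let $\max\{d_0,c(j,i)\}\le d_i\le b/2$, and put $\pi_i=d_i+\min\{d_i,(b-d_0)/2\}$. Then*

$$\mathbb E\min\{b,c(j,Y)\}\le b-\sum_iv_i(b-\pi_i).$$

*Proof* (a) In one iteration, $i$ opens with probability $a_i/a(F)$. This is also the expected decrease of $a_i$. The last step opens $i$ with probability equal to its remaining value.

(b) Some facility of the ball must be deleted before the loop ends. Consider the first iteration that deletes such a facility $i$. At its start there is a unit of opening within $2\rho$ of $i$, so the opened facility is within $2\rho$ of $i$.

(c) Set $v_i:=0$ when $i$ is deleted. Let $\bar b$ be the minimum of $b$ and the distance from $j$ to the facilities opened so far. Put

$$m=v(F),\qquad V=\sum_iv_id_i,\qquad W=\sum_iv_i\pi_i,\qquad \Phi=W+(1-m)\bar b .$$

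Initially $\Phi$ equals the claimed bound. Also $d_i\le\pi_i\le2d_i\le b$ whenever $v_i>0$, so $V\le W$.

When $k$ is opened, we declare *success* with probability $v_k/a_k$ and then freeze $\Phi$ at $d_k$. We bound the expected change of $\Phi$ in one iteration, multiplied by $a(F)$. Success contributes

$$V-m\Phi=V-mW-m(1-m)\bar b. \tag{4.1}$$

The other outcomes contribute at most

$$\sum_iv_i\sum_k(a_k-v_k)q_{ki}\big(\min\{\bar b,c(j,k)\}-\pi_i\big). \tag{4.2}$$

For fixed $i$, the weights $(a_k-v_k)q_{ki}$ sum to $(1-m)+\sum_lv_l(1-q_{li})$. If $q_{ki}>0$, $v_l>0$ and $q_{li}<1$, then $c(i,k)\le c(i,l)$, and so $c(j,k)\le2d_i+d_l$. Moreover,

$$0\le\min\{b,2d_i+d_l\}-\pi_i\le d_l+\min\{b-d_0,2d_i\}-\pi_i=d_l+\pi_i-2d_i .$$

Hence the inner sum in (4.2) is at most $(1-m)(\bar b-\pi_i)+\sum_lv_l(d_l+\pi_i-2d_i)$, and (4.2) is at most

$$m(1-m)\bar b-(1-m)W+m(W-V).$$

Adding (4.1) gives $(1-m)(V-W)\le0$. Thus $\Phi$ is a supermartingale over the at most $|F|$ iterations.

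After a success, $c(j,Y)\le\Phi$. Without one, the last step makes the expectation of $\min\{b,c(j,Y)\}$ at most $V+(1-m)\bar b\le\Phi$. □

Secondly, we study the centers. In Lemmas 4.2–4.5 the value of $\ell$ is fixed, and $Y$ denotes the set of all facilities opened by Algorithm 3.2.

**Lemma 4.2** *Let $p$ be a center.*

(a) *$y(K_p)\ge1-\sigma$.*

(b) *$c(p,q)\ge(1-\varepsilon^2)\max\{B_p,B_q\}$ for every other center $q$.*

(c) *If $j\in D'$ and $c(j,p)\le\varepsilon B_p$, then $c(j,p)\le10C_j$.*

*Proof* (a) Since $p$ is isolated, $B_p>0$. Markov's inequality gives $y(K_p)\ge1-\kappa-\lambda/\varepsilon^2\ge1-\sigma$.

(b) By symmetry, assume that $p$ was scanned before $q$. If the cores met, then $c(p,q)\le\varepsilon^2(2B_p+c(p,q))$. This gives $c(p,q)\le\varepsilon B_p$, contrary to the choice of $q$. So the cores are disjoint, and together they carry more than $1+\varepsilon$. Therefore $B_p\le c(p,q)+\varepsilon^2B_q$, and likewise with $p$ and $q$ exchanged.

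(c) If $j$ is not isolated, then $C_j\ge\lambda(1-\varepsilon)B_p\ge(1-\varepsilon)C_p$. If $j$ is isolated, it lies within $\varepsilon B_q$ of a center $q$ scanned no later than $j$, and $q=p$ by (b). In both cases $C_p\le2C_j$.

Suppose that $d=c(j,p)>0$. The sets $N(j,d/3)$ and $N(p,d/3)$ are disjoint and lie in $N(p,2\varepsilon B_p)$, which carries less than $1+\varepsilon$. Markov's inequality gives $2-2\kappa-9C_j/d<1+\varepsilon$, so $d\le10C_j$. □

By (b), each facility has $t_p(i)<1$ for at most one center $p$. In that case $u_i\ge t_p(i)y_i$, and otherwise $u_i=y_i$. By (a), core facilities cover $[0,1-\sigma]$ in every bundle.

**Lemma 4.3** *Condition on any outcome of Step 4 in which $\omega_p$ lies in the empty part. Then $\mathbb E\,c(p,Y)\le(1+5\varepsilon)B_p$.*

*Proof* Here $\theta\le2\sigma$ and $p$ has color $\chi$. There are two possibilities.

*Case 1.* Another center lies within $(1+3\varepsilon)B_p$ of $p$. Then some nearest center $q$ has the other color, so it opens a facility of its core. By Lemma 4.2(b),

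$$c(p,Y)\le c(p,q)+\varepsilon^2B_q\le \frac{c(p,q)}{1-\varepsilon^2}\le(1+5\varepsilon)B_p .$$

*Case 2.* There is no such center. For every $i\in N(p,B_p)$ and every center $q\neq p$,

$$c(i,q)\ge c(p,q)-B_p\ge\frac{3\varepsilon}{1+3\varepsilon}\,c(p,q)\ge2\varepsilon B_q,$$

so $t_q(i)\ge\varepsilon$. The ball $N(p,B_p)$ carries at least $1+\varepsilon$, and the bundle of $p$ takes at most 1 of this. Hence $u(N(p,B_p))\ge\varepsilon^2$. By Lemma 4.1(b), Step 6 always opens a facility within $3B_p$ of $p$. Its independent sampling opens one within $B_p$ with probability at least $1-e^{-1/\varepsilon}\ge1-\varepsilon$. The expected distance is thus at most $(1+2\varepsilon)B_p$. □

Thirdly, we bound the connection costs. A rejected client has connection cost zero.

**Lemma 4.4** *An inner client $j$ has expected connection cost at most $(2+73\varepsilon)C_j$.*

*Proof* Let $p$ be a center with $d=c(j,p)\le\varepsilon B_p$, and write $B=B_p$ and $t=t_p$. For a facility $i$ with $\rho=c(p,i)$ we have $(\rho-\varepsilon B)^+\le c(j,i)$. Both cases in the definition of $t$ therefore give

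$$t(i)\big((1-2\varepsilon)B-\rho\big)\le c(j,i),\qquad t(i)B\le3c(j,i). \tag{4.3}$$

Treat the empty part as one more item $*$, placed last in the list of $p$. Put $\varphi(i)=c(j,i)$ and $\varphi(*)=(1+6\varepsilon)B$. Let $\nu$ record the length that each item occupies in $[0,1-r_j]$. By (3.1) and Lemma 4.3, the expected connection cost of $j$ is at most $\langle\nu,\varphi\rangle$.

We compare $\nu$ with the vector $\nu'$ given by

$$\nu'_i=(1-t(i))x_{ij},\qquad \nu'_*=\sum_it(i)x_{ij}.$$

Both have total $1-r_j$. Since $\varphi(*)-c(j,i)\le(1-2\varepsilon)B-\rho+9\varepsilon B$, the inequalities (4.3) give

$$\langle\nu',\varphi\rangle\le(2+27\varepsilon)C_j,\qquad \nu'_*B\le3C_j .$$

The vector $\nu$ fills the capacities $(1-t(i))y_i$ in order, and $\nu'$ respects these capacities. So every item on which $\nu$ exceeds $\nu'$ precedes every item on which $\nu'$ exceeds $\nu$. In particular, $\nu_*\le\nu'_*$.

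Moving one unit of surplus from a facility to a later item lowers $\varphi$ by at most $2d$. For a later facility this is the triangle inequality. For the item $*$, it holds because a facility with surplus is within $d+B/2$ of $j$.

The facilities with $t(i)<1$ carry less than $1+\varepsilon$. Hence the total surplus is at most

$$(1+\varepsilon)-(1-r_j-\nu'_*)\le2\varepsilon+\nu'_* .$$

By Lemma 4.2(c) and $d\le\varepsilon B$,

$$\langle\nu,\varphi\rangle-\langle\nu',\varphi\rangle\le2d(2\varepsilon+\nu'_*)\le40\varepsilon C_j+6\varepsilon C_j .\qquad\square$$

**Lemma 4.5** *An outer client $j$ has expected connection cost at most $(2+19\varepsilon)C_j+37\varepsilon^{-5}\lambda B_j$.*

*Proof* We begin with a crude bound. If $g_i=0$ throughout $N(j,B_j)$, then Step 5 opens a facility within $3B_j$ of $j$, because $(1-\zeta)(1+\varepsilon)\ge1$. Otherwise some center $q$ has $c(j,q)\le B_j+B_q/2$. Together with $B_q\le B_j+c(j,q)$, this gives $c(j,q)\le3B_j$ and $B_q\le4B_j$.

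In either case, Lemma 4.3 shows that the expected distance from $j$ to $Y$, given $\theta\le2\sigma$, is at most $8B_j$. This event contributes at most $16\sigma B_j\le\varepsilon^{-5}\lambda B_j$.

Now condition on $\theta>2\sigma$. Every core contains an open facility, and $\varepsilon^2B_p<\varepsilon c(j,p)$ for every center $p$. Hence, always,

$$c(j,Y)\le \hat b:=\min\Big\{4B_j,\ (1+\varepsilon)\min_pc(j,p)\Big\},$$

where the inner minimum is infinite if there is no center. Let $d_0$ be the least radius with $\sum_{i\in N(j,d_0)}x_{ij}\ge2\varepsilon$, and put $d_i=\max\{d_0,c(j,i)\}$. Then

$$(1-3\varepsilon)d_0\le C_j,\qquad \sum_ix_{ij}d_i\le C_j+2\varepsilon d_0\le(1+3\varepsilon)C_j .$$

*Case 1.* $N(j,d_0)$ meets some core $K_p$. Then $c(j,p)\le d_0/(1-\varepsilon)$, and so $\hat b\le2C_j$.

*Case 2.* $N(j,d_0)$ meets no core. For each center $p$, the set $N(j,d_0)\cup K_p$ carries at least $2\varepsilon+1-\sigma\ge1+\varepsilon$. Therefore $B_p\le c(j,p)+d_0$.

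Consider a facility $i$ with $t=t_p(i)<1$, and let $\rho=c(p,i)<B_p/2$. Then $B_p-\rho\le d_i+d_0$, so $B_p\le4d_i$. The definition of $t$ gives $\rho\le4\varepsilon d_i+t(d_i+d_0)$. Put $b=\hat b/(1+6\varepsilon)$. Since $\hat b\le(1+\varepsilon)(d_i+\rho)$, we obtain

$$b\le d_i+t(d_i+d_0).$$

It follows that every facility satisfies $u_i\ge s_iy_i$, where

$$s_i=\begin{cases}1,&2d_i+d_0\le b,\\ (b-d_i)/(d_i+d_0),&2d_i\le b<2d_i+d_0,\\ 0,&b<2d_i.\end{cases}$$

With $\pi_i=d_i+\min\{d_i,(b-d_0)/2\}$, we claim that

$$s_i(b-\pi_i)\ge b-2d_i. \tag{4.4}$$

This is immediate in the first and third ranges. In the second range, $b-\pi_i=(b-2d_i+d_0)/2$ and $b<2d_i+d_0\le3d_i$. There (4.4) follows from the identity

$$(b-d_i)(b-2d_i+d_0)-2(d_i+d_0)(b-2d_i)=(3d_i-b)(2d_i+d_0-b).$$

Apply Lemma 4.1(c) to Step 5, with $v_i=(1-\zeta)s_ix_{ij}$. By (4.4),

$$\mathbb E\min\{b,c(j,Y)\}\le b-(1-\zeta)\sum_ix_{ij}(b-2d_i)\le(\zeta+\kappa)b+2(1+3\varepsilon)C_j .$$

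Since $c(j,Y)\le\hat b$, we have $c(j,Y)\le(1+6\varepsilon)\min\{b,c(j,Y)\}$. Thus

$$\mathbb E\,c(j,Y)\le4(\zeta+\kappa)B_j+(2+19\varepsilon)C_j\le36\varepsilon^{-5}\lambda B_j+(2+19\varepsilon)C_j .$$

Adding the contribution of the event $\theta\le2\sigma$ completes the proof. □

Finally, we combine these bounds.

**Theorem 4.1** *Let $1/\varepsilon\ge100$ be a fixed integer, and put $K=16\,\varepsilon^{-6}\,2^{\varepsilon^{-6}}$. The metric FLPSP has a randomized polynomial-time algorithm with guarantee $(1,\,2+150\varepsilon,\,K)$. The guarantee also holds against fractional solutions of (2.1).*

*Proof* Multiply the connection and penalty terms in the objective of (2.1) by $2+150\varepsilon$ and $K=1/\kappa$, respectively. Solve this program by the ellipsoid method, as in [10], and apply Algorithm 3.2 to the solution. The running time is polynomial, since each continuous random variable need only be located among polynomially many rational breakpoints.

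Suppose that the auxiliary facility was added. Then all clients of $D'$ are isolated, there is a single center, and its core contains every original facility. If some client $j$ is served, these facilities cover $[0,1-r_j]$ in the bundle, and (3.1) shows that one of them opens. So the auxiliary facility is never used and can be dropped.

*Opening cost.* By (3.1) and Lemma 4.1(a), facility $i$ opens with probability at most

$$g_i+(1-\zeta)u_i+2\sigma(\varepsilon^{-2}+\varepsilon^{-3})u_i\le g_i+u_i=y_i .$$

*Connection cost.* Clients outside $D'$ are always rejected. If $j\in D'$ is outer for some value of $\ell$, then it is not isolated, so $\lambda B_j\le C_j$. The possible values of $\lambda$ form a geometric sequence with ratio $1/2$. Hence the sum of $\lambda B_j$ over all such $\ell$ is at most $2C_j$. Averaging Lemmas 4.4 and 4.5 over the $\varepsilon^{-6}$ values of $\ell$ bounds the expected connection cost of $j$ by

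$$(2+73\varepsilon)C_j+74\varepsilon C_j\le(2+150\varepsilon)C_j .$$

*Penalty cost.* Number the clients so that $r_1\ge\dots\ge r_n$, and put $\eta_j=h(\{1,\dots,j\})-h(\{1,\dots,j-1\})\ge0$. Submodularity gives $\eta(S)\le h(S)$ for all $S$. Since $r_j\le\sum_{S\ni j}z_S$,

$$\mathbb E\,h(\{j:r_j>\kappa\theta\})\le\frac1\kappa\int_0^1h(\{j:r_j>\tau\})\,d\tau=K\sum_j\eta_jr_j\le K\sum_Sh(S)z_S .$$

The expected total cost is therefore at most the optimum of the weighted program. That optimum is at most $F_X+(2+150\varepsilon)C_X+KP_X$ for every integral or fractional solution $X$. □

## 5 Concluding Remarks

Theorems 2.1 and 4.1 show that, in the value oracle model, 2 is the infimum of the connection factors of randomized polynomial-time LMP algorithms with a constant penalty factor. They give no new bound on the ordinary approximation ratio of the FLPSP.

The slack $\xi$ in Theorem 2.1 has to depend on $\gamma_p$. Given $\xi>0$, reject the clients with $r_j>\theta\xi/(1+\xi)$, where $\theta$ is uniform on $[0,1]$. Scale $y$ by $1+\xi$, truncating at 1, and scale the assignment of each served client by $1/(1-r_j)$. By [9, Theorem 4.1], a fractional UFLP solution can be rounded in polynomial time at a total cost of at most its opening cost plus $1+2/e$ times its connection cost. Client $j$ is served with probability at most $1-r_j$, so this gives guarantee $(1+\xi,\,1+2/e,\,1+1/\xi)$.

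Two questions remain. The first concerns the threshold itself. Our penalty factor grows rapidly as the connection factor approaches 2, and we do not know whether $(1,2,O(1))$, or even $(1,2,2)$, is attainable. The second is whether the guarantee of Theorem 4.1 can be reached by a combinatorial algorithm in the spirit of [7].

## References

1. Byrka, J., Guo, Y., Hu, Y., Li, S., Wan, C., Wang, Z.: $k$-Clustering via iterative randomized rounding. arXiv:2604.06046 (2026)
2. Byrka, J., Guo, Y., Hu, Y.S., Li, S., Shin, Y., Vajanopath, P., Wan, C., Wang, Z.: Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229 (2026)
3. Charikar, M., Guha, S., Tardos, É., Shmoys, D.B.: A constant-factor approximation algorithm for the $k$-median problem. J. Comput. Syst. Sci. **65**, 129–149 (2002)
4. Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: Proceedings of SODA, pp. 642–651 (2001)
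5. Charikar, M., Li, S.: A dependent LP-rounding approach for the $k$-median problem. In: Proceedings of ICALP, pp. 194–205 (2012)
6. Cohen-Addad, V., Grandoni, F., Lee, E., Schwiegelshohn, C.: Breaching the 2 LMP approximation barrier for facility location with applications to $k$-median. In: Proceedings of SODA (2023). arXiv:2207.05150
7. Du, D., Lu, R., Xu, D.: A primal-dual approximation algorithm for the facility location problem with submodular penalties. Algorithmica **63**, 191–200 (2012)
8. Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. J. Algorithms **31**, 228–248 (1999)
9. Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)
10. Hayrapetyan, A., Swamy, C., Tardos, É.: Network design for information networks. In: Proceedings of SODA, pp. 933–942 (2005)
11. Jain, K., Mahdian, M., Markakis, E., Saberi, A., Vazirani, V.V.: Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. J. ACM **50**, 795–824 (2003)
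12. Jain, K., Vazirani, V.V.: Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. J. ACM **48**, 274–296 (2001)
13. Li, Y., Du, D., Xiu, N., Xu, D.: A combinatorial 2.375-approximation algorithm for the facility location problem with submodular penalties. Theor. Comput. Sci. **476**, 109–117 (2013)
14. Li, Y., Du, D., Xiu, N., Xu, D.: Improved approximation algorithms for the facility location problems with linear/submodular penalties. Algorithmica **73**, 460–482 (2015)
15. OpenAI: The approximation threshold for metric $k$-median. Preprint, github.com/openai/math (2026)
16. Svitkina, Z., Fleischer, L.: Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput. **40**, 1715–1737 (2011)
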